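# The Approximation Threshold of Max-Min-Fair Multigroup Multicast Beamforming: Tight Order for Every Group Size and Rank, and the Exact Limit at Logarithmic Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*—A base station with a sum-power budget serves arbitrarily many co-channel multicast groups of at most $m$ users each. It assigns $d$ beams to each group and maximizes the smallest signal-to-interference-plus-noise ratio (SINR). We determine how closely the optimum can be approximated in polynomial time, assuming P $\neq$ NP and taking the numbers of groups and antennas as part of the input. For complex channels and every fixed $m$ and $d$, the best ratio is $m^{1/d}$ up to absolute constant factors, and semidefinite relaxation (SDR) attains this order. When $d\to\infty$ and $m^{1/d}\to\kappa<\infty$, the best ratio and the SDR ratio have the same limit, $(\sqrt{\kappa}+\sqrt{\kappa-1})^2$. Consequently, as $m\to\infty$, the least number of beams per group that permits a fixed ratio $\tau>1$ is asymptotic to $\ln m/\ln[(1+\tau)^2/(4\tau)]$. The hardness results hold even for rank-one channel correlation matrices. For real-valued problems, all results hold with $d/2$ in place of $d$.**

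***Index Terms*—Approximation threshold, hardness of approximation, multicast, rank-constrained beamforming, semidefinite relaxation (SDR).**

## I. Introduction

Multigroup multicast beamforming lets an antenna array deliver different streams to different groups of receivers in one frequency band. Its max-min-fair design problem is NP-hard [2], [3], and SDR followed by randomization is the standard approximation method. Chang, Luo and Chi [1] proved that this method loses a factor of at most $30M$ in SINR, where $M$ is the total number of users. They conjectured that the loss is governed by the largest group size $m$.

Later work has tried to reduce the loss in two ways. The first gives each group several beams. With two beams and Alamouti coding the loss falls to order $\sqrt M$ [6]–[8], and bounds for general rank appear in [9]. These bounds still depend on the total number of constraints. The second replaces Gaussian randomization by successive convex approximation, rank elimination or structured solutions [10], [11]. An example with a large relaxation gap puts no limit on such algorithms. The question behind both efforts is what *any* polynomial time method can guarantee for a given group size and number of beams.

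We answer this question up to an absolute constant for all $m$ and $d$, and asymptotically exactly when $d$ is proportional to $\log m$. The main result is a hardness theorem for groups of fixed size. The NP-hardness shown in [2], [3] comes from one group with unboundedly many users. Here each group on its own is a problem of bounded dimension, and the difficulty comes from interference. We match the hardness theorem with a rounding procedure for every rank. Its case $d=1$ has the order conjectured in [1].

## II. Rank-Constrained Multicast Beamforming and Its Relaxation

Let $\mathbb F$ be $\mathbb C$ or $\mathbb R$. A base station with $N$ antennas serves users $i=1,\ldots,M$, who are divided into groups $\mathcal G_1,\ldots,\mathcal G_G$ of size at most $m$. User $i$ has a nonzero channel correlation matrix $\mathbf R_i\succeq\mathbf 0$ and noise variance $\sigma_i^2>0$. If group $k$ has transmit covariance $\mathbf W_k$, then

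$$\mathrm{SINR}_i=\frac{\mathrm{tr}(\mathbf R_i\mathbf W_k)}{\sum_{j\ne k}\mathrm{tr}(\mathbf R_i\mathbf W_j)+\sigma_i^2},\qquad i\in\mathcal G_k .$$

With $d$ beams per group and power budget $P$, the design problem is

$$u_d^\star=\max\Big\{\min_i\mathrm{SINR}_i:\ \mathbf W_k=\mathbf F_k\mathbf F_k^H,\ \mathbf F_k\in\mathbb F^{N\times d},\ \sum_k\|\mathbf F_k\|_F^2\le P\Big\}. \tag{1}$$

The case $d=1$ is the problem of [1], [2], and $d=2$ describes the Alamouti scheme. In general, $d$ bounds the rank of each transmit covariance. Removing this bound gives the SDR

$$v^\star=\max\Big\{\min_i\mathrm{SINR}_i:\ \mathbf W_k\succeq\mathbf 0,\ \sum_k\mathrm{tr}(\mathbf W_k)\le P\Big\}, \tag{2}$$

which bisection solves to any prescribed relative accuracy in polynomial time. Throughout the paper,

$$s=\begin{cases}d,&\mathbb F=\mathbb C,\\ d/2,&\mathbb F=\mathbb R,\end{cases}\qquad\qquad \Phi(\tau)=\frac{(1+\tau)^2}{4\tau}.$$

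Gaussian vectors have zero mean and are circular when complex. A complex number is called rational if its real and imaginary parts are.

## III. Approximation Ratio and Approximation Threshold

Let $\gamma_{\rm sdr}(m,d)$ be the supremum of $v^\star/u_d^\star$ over all instances with group sizes at most $m$. Let $\gamma(m,d)$ be the infimum of the ratios $\tau$ for which some polynomial time algorithm returns a number in $[u_d^\star/\tau,\,u_d^\star]$ on every such instance with rational data. In both definitions $G$ and $N$ are unrestricted. Since (2) is tractable,

$$1\le\gamma(m,d)\le\gamma_{\rm sdr}(m,d).$$

We say that (1) is *NP-hard to approximate within* $\tau$ if, given an instance and a number $u_0$, it is NP-hard to distinguish $u_d^\star\ge u_0$ from $u_d^\star<u_0/\tau$. Unless P $=$ NP, this implies $\gamma(m,d)\ge\tau$. It also rules out computing precoders that are within a factor $\tau$ of optimal.

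### A. Unicast Scenario

For $m=1$ the relaxation is exact [5], [1], so both ratios equal one.

### B. Single Group Scenario

For $G=d=1$, the worst relaxation gap has order $m$ over $\mathbb C$ and order $m^2$ over $\mathbb R$ [4]. For fixed $m$, this gap is no computational obstacle when the $\mathbf R_i$ have rank one. The beamformer can then be confined to the span of the channels, which leaves a bounded number of variables. Thus the gap examples of [1], [4] give no lower bound on $\gamma(m,d)$.

## IV. Approximation Threshold for General Multigroup Multicast

*Theorem 1:* Fix $m$ and $d$. In each of the following cases, problem (1) is NP-hard to approximate within $\tau$, even if all groups have exactly $m$ users, all $\mathbf R_i$ have rank one, and all noise variances are equal.

(a) $\tau=2^{-22}m^{1/s}\ge1$.

(b) $\tau>1$, $m\ge\kappa^s$ for some $\kappa>\Phi(\tau)$, and $d\ge d_0$, where $d_0$ depends only on $\tau$ and $\kappa$.

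*Theorem 2:* Given a feasible point of (2) with value $v>0$, the procedure in Table I returns a feasible point of (1) with value at least $v/\tau$ in each of the following cases.

(a) $\tau=C_s\,m^{1/s}$, where $C_s=e\,(2-\frac1{2s})\,24^{1/(2s)}$. Here $C_1<20$, and $C_s<66$ for every $s$.

(b) $\tau>1$, $s\ge\max\{\frac{\tau+1}{\tau-1},\frac{\tau+1}2\}$, and $4m\le\Phi(\tau)^{s-1/2}$.

The procedure uses an expected polynomial number of real operations and Gaussian samples.

*Corollary 1:* Suppose that P $\ne$ NP.

1) For all $m$ and $d$,
$$2^{-22}m^{1/s}\le\gamma(m,d)\le\gamma_{\rm sdr}(m,d)\le66\,m^{1/s}.$$

2) If $d\to\infty$ and $m^{1/s}\to\kappa\in[1,\infty)$, then
$$\lim\gamma(m,d)=\lim\gamma_{\rm sdr}(m,d)=\big(\sqrt\kappa+\sqrt{\kappa-1}\big)^2. \tag{3}$$

3) For fixed $\tau>1$ and $m\to\infty$, the least $d$ with $\gamma(m,d)\le\tau$ satisfies $s=(1+o(1))\ln m/\ln\Phi(\tau)$.

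*Proof:* The first claim follows from parts (a). The function $\Phi$ increases on $[1,\infty)$, and the right side of (3) is $\Phi^{-1}(\kappa)$. Parts (b) therefore give the second claim. They also give the third, once the bounded values $d<d_0$ are excluded by Theorem 1(a). ■

For instance, a guarantee of 3 dB ($\tau=2$) for complex channels and large groups takes about $8.49\ln m$ beams per group. SDR succeeds at this rank, and no polynomial time method succeeds at a fixed fraction of it.

### A. Reduction From Interference Networks

The hardness proofs are simplest when each group has its own transmitter. A *network* consists of $G$ transmitters with precoders $\mathbf Z_k\in\mathbb F^{n\times d}$, each serving between $1$ and $m_0$ users. User $i$ of transmitter $k$ has a direct channel $\boldsymbol h_i$ and cross channels $\boldsymbol g_{ij}$, $j\neq k$. Its signal and interference powers are

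$$S_i=\|\mathbf Z_k^H\boldsymbol h_i\|^2,\qquad I_i=\sum_{j\ne k}\|\mathbf Z_j^H\boldsymbol g_{ij}\|^2 .$$

Fix $n$, $d$, $m_0$, a finite set $\mathcal H$ of rational vectors containing all channels, and a finite set $\mathcal Z$ of nonzero precoders. These data do not depend on the input, so a reduction needs only their existence.

- A network is *good* if some choice of precoders from $\mathcal Z$ gives $S_i>0$ and $S_i\ge I_i$ for every user.
- A network is *$\tau$-bad* if every choice of precoders from $\mathbb F^{n\times d}$ leaves a user with $\tau S_i\le I_i$.

*Lemma 1:* Suppose that it is NP-hard to distinguish good networks from $\tau$-bad ones. Let $m\ge2m_0+n$ and $1\le\tau'<\tau$. Then (1) is NP-hard to approximate within $\tau'$ on the instances described in Theorem 1.

*Proof:* Choose a rational basis $\boldsymbol b_1,\ldots,\boldsymbol b_n$ of $\mathbb F^n$ such that $\mathbf Z^H\boldsymbol b_l\ne\mathbf 0$ for all $\mathbf Z\in\mathcal Z$ and all $l$. Let $S_0$ be the least nonzero value of $\|\mathbf Z^H\boldsymbol h\|^2$ over $\mathbf Z\in\mathcal Z$ and $\boldsymbol h\in\mathcal H\cup\{\boldsymbol b_l\}$. Choose positive rationals $\zeta$ and $N_0$ with $(1+\zeta)\tau'\le\tau$ and $N_0\le\zeta S_0$.

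Take $N=Gn$, and let $\mathbf E_k$ embed $\mathbb F^n$ as the $k$th block of $\mathbb F^N$. For each user $i$ of transmitter $k$, give group $k$ two users with channel vectors

$$\boldsymbol c_i^{\pm}=\mathbf E_k\boldsymbol h_i\pm\epsilon\sum_{j\ne k}\mathbf E_j\boldsymbol g_{ij}.$$

Add $n$ guard users with channels $\mathbf E_k\boldsymbol b_l$, and repeat users until the group has size $m$. Every noise variance is $\epsilon^2N_0$, and $P=G\lceil\max_{\mathcal Z}\|\mathbf Z\|_F^2\rceil$.

If the network is good, take $\mathbf F_k=\mathbf E_k\mathbf Z_k$. The users $\boldsymbol c_i^\pm$ have SINR $S_i/[\epsilon^2(I_i+N_0)]$, and the guards have SINR at least $S_0/(\epsilon^2N_0)$. Hence $u_d^\star\ge u_0:=\epsilon^{-2}/(1+\zeta)$.

Conversely, suppose that feasible precoders give every user an SINR of at least $\epsilon^{-2}/\tau$. Put $\mathbf F_{jk}=\mathbf E_k^H\mathbf F_j$ and $\mathbf Z_k=\mathbf F_{kk}$. In this proof, $\mathcal O(\cdot)$ hides factors polynomial in $G$ and independent of $\epsilon\le 1$. The guard constraints give

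$$\sum_{j\ne k}\|\mathbf F_{jk}^H\boldsymbol b_l\|^2\le\tau\epsilon^2\|\mathbf Z_k^H\boldsymbol b_l\|^2=\mathcal O(\epsilon^2),$$

so $\mathbf F_{jk}=\mathcal O(\epsilon)$ for $j\ne k$. For a user $i$ of transmitter $k$, it follows that

$$\mathbf F_k^H\boldsymbol c_i^\pm=\mathbf Z_k^H\boldsymbol h_i+\mathcal O(\epsilon^2),\qquad 
\mathbf F_j^H\boldsymbol c_i^\pm=\mathbf F_{jk}^H\boldsymbol h_i\pm\epsilon\big(\mathbf Z_j^H\boldsymbol g_{ij}+\mathcal O(\epsilon)\big),\quad j\neq k,$$

where the last error term is the same for both signs. By the parallelogram law, the two interference powers average at least $\epsilon^2(I_i-\mathcal O(\epsilon))$. Averaging the two SINR constraints yields

$$\tau S_i\ge I_i+N_0-\mathcal O(\epsilon).$$

Let $\epsilon$ be a sufficiently small inverse polynomial in $G$. Then $\tau S_i>I_i$ for all $i$, so the network is not $\tau$-bad. Thus every $\tau$-bad network gives $u_d^\star<\epsilon^{-2}/\tau\le u_0/\tau'$. ■

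The following example shows the mechanism for $d=1$ and gives a better constant in that case. It combines a dense set of channel directions, as in the gap examples of [4], with an encoding of colors by beam directions, as used for interference alignment in [12].

*Example 1:* Let $\mathbb F=\mathbb C$, $d=1$ and $n=3$. Deciding whether a graph of maximum degree four is 3-colorable is NP-complete [13]. For even $K$, divide the square $[-2,2]^2\subset\mathbb C$ into $K^2$ equal cells, and let $\mathcal T$ be the set of their centers.

Each vertex is a transmitter with one user for each color $a$ and each $t\in\mathcal T$. The direct channel of this user has $t$ in position $a$ and ones elsewhere. Its cross channel from each neighbor is $\boldsymbol e_a/2$.

Given a proper coloring, let each vertex transmit the coordinate vector of its color. A user $(a,t)$ at a vertex of color $a$ has $S=|t|^2>0$ and $I=0$. At any other vertex it has $S=1\ge I$. So the network is good.

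Now suppose that the graph is not 3-colorable, and take any beams $\boldsymbol z_k$. We may assume that they are nonzero, since otherwise some user has $S=0$. Color each vertex by a coordinate of largest modulus. Some edge $\{k,j\}$ has the same color $a$ at both ends, say with $|z_{k,a}|\le|z_{j,a}|$. The signal of user $(a,t)$ at $k$ equals $|z_{k,a}|^2|t-t_0|^2$ for some $t_0$ with $|t_0|\le2$. For the nearest $t\in\mathcal T$,

$$S\le8|z_{k,a}|^2/K^2,\qquad I\ge|z_{j,a}|^2/4 .$$

The network is therefore $(K^2/32)$-bad. By Lemma 1, for $m=6K^2+3$ and even $K\ge6$, every ratio below $(m-3)/192$ is NP-hard. ■

### B. Proof of Theorem 1(a)

For unit vectors in $\mathbb F^{d+1}$, let

$$\mathrm{dist}(\boldsymbol a,\boldsymbol b)=\sqrt{1-|\boldsymbol a^H\boldsymbol b|^2}=\|\boldsymbol a\boldsymbol a^H-\boldsymbol b\boldsymbol b^H\|_2 .$$

For uniformly random $\boldsymbol b$, the squared distance has law $\mathrm{Beta}(s,1)$ over $\mathbb C$ and $\mathrm{Beta}(s,\frac12)$ over $\mathbb R$. A ball of radius $r\le1$ thus has probability $r^{2s}$, respectively at least $r^{2s}/(\pi s)$. Both are at least $(r/2)^{2s}$.

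For $\delta\le1$, let $\mathcal N_\delta$ be a maximal set of rational unit vectors with pairwise distances greater than $\delta$. The balls of radius $\delta/2$ around them are disjoint, so $|\mathcal N_\delta|\le(4/\delta)^{2s}$. Rational unit vectors are dense, so every unit vector is within $\delta$ of $\mathcal N_\delta$.

Choose unit vectors $\boldsymbol n_1,\boldsymbol n_2,\boldsymbol n_3$ in a real plane, at pairwise distance $\sqrt3/2$, with none parallel to a member of $\mathcal N_\delta$. For $\boldsymbol h\in\mathcal N_\delta$, let $l(\boldsymbol h)$ index a nearest one. By the triangle inequality,

$$\mathrm{dist}(\boldsymbol h,\boldsymbol n_l)^2\ge3/16\qquad\text{if } l\ne l(\boldsymbol h). \tag{4}$$

We reduce from satisfiability with three distinct variables per clause and at most four occurrences per variable, which is NP-complete [14]. For every clause $C$ and variable $X$ in $C$, create two transmitters $(C,X,1)$ and $(C,X,2)$, called *voters for $X$*. Each variable has at most eight voters. Take $n=2(d+1)$, and split each precoder into halves $\mathbf Z^0,\mathbf Z^1\in\mathbb F^{(d+1)\times d}$.

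Transmitter $k=(C,X,\cdot)$ has one user for each $(\boldsymbol h,\boldsymbol g)\in\mathcal N_\delta\times\mathcal N_{1/2}$. Its direct channel has $\boldsymbol h$ in both halves. Let $X'$ be the variable in literal number $l(\boldsymbol h)$ of $C$, and let $b$ be the value that falsifies this literal. The cross channel from each voter $j\ne k$ for $X'$ has $\boldsymbol g/8$ in half $b$ and zero in the other half. All remaining cross channels vanish. Thus

$$S=\|(\mathbf Z_k^0+\mathbf Z_k^1)^H\boldsymbol h\|^2,\qquad I=\frac1{64}\sum_{\substack{j\text{ votes for }X'\\ j\ne k}}\|(\mathbf Z_j^b)^H\boldsymbol g\|^2 .$$

Suppose that the formula has a satisfying assignment. Transmitter $(C,X,\cdot)$ selects a true literal $l$ of $C$. It places an orthonormal basis of $\boldsymbol n_l^\perp$ in the half indexed by the value of $X$, and zero in the other half. Then $S=\mathrm{dist}(\boldsymbol h,\boldsymbol n_l)^2>0$. If $l(\boldsymbol h)=l$, then $I=0$. Otherwise (4) gives $S\ge3/16>8/64\ge I$. The network is good.

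Suppose that the formula is unsatisfiable, and take any precoders. For each variable $X$, let $\theta_X$ be the maximum of $\|\mathbf Z_j^b\|_2$ over its voters $j$ and $b\in\{0,1\}$, attained at $(j_X,b_X)$. The assignment $X\mapsto b_X$ falsifies some clause $C$. Let $X$ be a variable of $C$ with the smallest $\theta_X$. Let $k$ be one of $(C,X,1),(C,X,2)$ that differs from $j_X$. Since $k$ votes only for $X$, it differs from every $j_{X'}$.

The matrix $\mathbf Z_k^0+\mathbf Z_k^1$ has spectral norm at most $2\theta_X$. It has $d+1$ rows and $d$ columns, so some unit vector is orthogonal to its range. Choose $\boldsymbol h\in\mathcal N_\delta$ within $\delta$ of that vector. Then $S\le4\delta^2\theta_X^2$.

Let $X'$ be the variable selected by $l(\boldsymbol h)$. Its falsifying value is $b_{X'}$. Choose $\boldsymbol g\in\mathcal N_{1/2}$ within $1/2$ of a leading left singular vector of $\mathbf Z_{j_{X'}}^{b_{X'}}$. Then

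$$I\ge\tfrac1{64}\cdot\tfrac34\,\theta_{X'}^2\ge\tfrac3{256}\,\theta_X^2 ,$$

so the network is $3/(1024\delta^2)$-bad.

Finally, $m_0\le(32/\delta)^{2s}$ and $n\le32^{2s}$, whence $2m_0+n\le(96/\delta)^{2s}$. Set $\delta=96\,m^{-1/(2s)}$, which is less than one under the hypothesis. Then $3/(1024\delta^2)=m^{1/s}/(3\cdot2^{20})>2^{-22}m^{1/s}$, and Lemma 1 completes the proof. ■

### C. Proof of Theorem 1(b)

To reach the exact limit, the reduction must lose no constant factor in SINR. It may, however, multiply the group size by $e^{o(s)}$. This leaves room for a large alphabet, and we use the following consequence of the PCP and parallel repetition theorems [15]–[17].

*Label Cover:* For every $\eta>0$ there are a finite alphabet $\Sigma$ and an integer $\Delta$ for which the following problem is NP-hard. The input is a graph with degrees between $1$ and $\Delta$, with two maps $\pi_{e,k},\pi_{e,j}:\Sigma\to\Sigma$ on each edge $e=\{k,j\}$. A labeling $(a_k)$ satisfies $e$ if $\pi_{e,k}(a_k)=\pi_{e,j}(a_j)$. One must distinguish inputs in which some labeling satisfies every edge from inputs in which every labeling satisfies at most a fraction $\eta$.

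Take $n=|\Sigma|d$. Let $\mathbf J_a\in\mathbb F^{n\times d}$ embed $\mathbb F^d$ as block $a\in\Sigma$, and write $\boldsymbol h_a=\mathbf J_a^H\boldsymbol h$. For each $\mathbf A\in\mathbb F^{n\times d}$ with $\|\mathbf A\|_F^2=d$, fix an orthogonal projector $\boldsymbol\Pi_A$ of rank $d$ with $\boldsymbol\Pi_A\mathbf A=\mathbf A$. Define a probability distribution on $\Sigma$ by

$$\nu_A(a)=\frac{\|\mathbf J_a^H\mathbf A\|_F^2+\mathrm{tr}(\mathbf J_a^H\boldsymbol\Pi_A\mathbf J_a)}{2d}. \tag{5}$$

The next lemma supplies the users of one edge. Its proof is in Appendix I.

*Lemma 2:* Let $1<\tau_0<\tau_1$. There is an $\eta>0$, depending only on $\tau_0$ and $\tau_1$, with the following property. Fix a finite set $\Sigma$ and maps $\pi,\pi':\Sigma\to\Sigma$. For all large $d$ there is a nonempty set $\mathcal U$ of at most $\Phi(\tau_1)^se^{o(s)}$ pairs $(\boldsymbol h,\boldsymbol g)$ of rational vectors in $\mathbb F^n$ such that:

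(i) Every pair has $\|\boldsymbol g_b\|<\|\boldsymbol h_a\|$ whenever $\pi(a)=\pi'(b)$.

(ii) If $\|\mathbf A\|_F^2=\|\mathbf B\|_F^2=d$, and independent labels $a\sim\nu_A$, $b\sim\nu_B$ satisfy $\Pr(\pi(a)=\pi'(b))\le\eta$, then some pair has $\|\mathbf B^H\boldsymbol g\|^2\ge\tau_0\|\mathbf A^H\boldsymbol h\|^2$.

*Proof of Theorem 1(b):* Choose $\tau<\tau_0<\tau_1$ with $\Phi(\tau_1)<\kappa$. Take $\eta$ from Lemma 2, and then $\Sigma$ and $\Delta$ from Label Cover. Each vertex becomes a transmitter. For every edge $e=\{k,j\}$, in both orientations, give $k$ the users $\mathcal U$ associated with $(\pi_{e,k},\pi_{e,j})$. User $(\boldsymbol h,\boldsymbol g)$ has direct channel $\boldsymbol h$ and hears only transmitter $j$, through $\boldsymbol g$.

If $(a_k)$ satisfies every edge, the precoders $\mathbf Z_k=\mathbf J_{a_k}$ show by (i) that the network is good.

Suppose instead that every labeling satisfies at most a fraction $\eta$. Take any precoders, which we may again assume nonzero. Normalize each to squared Frobenius norm $d$, and draw labels independently from (5). Some edge $\{k,j\}$ is satisfied with probability at most $\eta$. Name its ends so that $\|\mathbf Z_k\|_F\le\|\mathbf Z_j\|_F$, and let $\mathbf A,\mathbf B$ be the normalized precoders of $k,j$. By (ii), some user of $k$ has

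$$I=\frac{\|\mathbf Z_j\|_F^2}{d}\|\mathbf B^H\boldsymbol g\|^2\ge\tau_0\frac{\|\mathbf Z_k\|_F^2}{d}\|\mathbf A^H\boldsymbol h\|^2=\tau_0S .$$

So the network is $\tau_0$-bad. There are finitely many pairs of maps on $\Sigma$. Hence $2m_0+n\le2\Delta\Phi(\tau_1)^se^{o(s)}+|\Sigma|d\le\kappa^s$ for all $d\ge d_0(\tau,\kappa)$, and Lemma 1 applies. ■

### D. Proof of Theorem 2

Given $\mathbf W\succeq\mathbf 0$, let $\boldsymbol\Xi=\mathbf W^{1/2}\mathbf V$, where $\mathbf V\in\mathbb F^{N\times d}$ has independent Gaussian entries of variance $1/d$. For $\mathbf A\succeq\mathbf 0$, put

$$Y_A=\mathrm{tr}(\boldsymbol\Xi^H\mathbf A\boldsymbol\Xi)/\mathrm{tr}(\mathbf A\mathbf W).$$

If the denominator is zero, so is the numerator, and we set $Y_A=0$. The following lemma is a moment counterpart of the tail bound for fractional quadratic forms in [1]. It is proved in Appendix II.

*Lemma 3:* Consider at most $m$ matrices $\mathbf A_i\succeq\mathbf 0$ with $\mathrm{tr}(\mathbf A_i\mathbf W)>0$. In case (a) of Theorem 2, let $q=2s$ and condition $\boldsymbol\Xi$ on the event that all $Y_{A_i}>e^{-1}(2m)^{-1/s}$. This event has probability at least $1/2$. In case (b), let $q=s(\tau-1)/(\tau+1)$ and do not condition. In both cases $q\ge1$, and

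$$\mathrm E\Big\{\Big(\frac{Y_B}{\tau Y_{A_i}}\Big)^q\Big\}\le\frac1{3m}\qquad\text{for all } i \text{ and all }\mathbf B\succeq\mathbf 0. \tag{6}$$

We round the groups one at a time, keeping the spectral radius $\rho(\mathbf L)$ of a nonnegative matrix below one. Spectral radius tests are classical in power control [18]. Preserving a spectral condition through rank-one updates is in the spirit of [19].

Let $\{\mathbf W_k\}$ be the given point of (2), and let $D_i$ be the interference-plus-noise power of user $i$ there. For $i\in\mathcal G_k$, define

$$T_{i0}=\sigma_i^2/D_i,\qquad T_{ik}=0,\qquad T_{ij}=\mathrm{tr}(\mathbf R_i\mathbf W_j)/D_i\quad(j\ne0,k).$$

Represent the power budget by an extra index $i=0$, with $\mathbf R_0=\mathbf I$, $T_{00}=0$ and $T_{0j}=\mathrm{tr}(\mathbf W_j)/P$. Every row of $(T_{ij})$ sums to at most one.

For group $j$, draw $\boldsymbol\Xi_j$ as in Lemma 3, with $\mathbf W=\mathbf W_j$ and the matrices $\{\mathbf R_i: i\in\mathcal G_j\}$. Write $Y_{ij}$ for the resulting value of $Y_{R_i}$, $i=0,\ldots,M$.

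The matrix $\mathbf L$ is indexed by $0,\ldots,M$ and has $L_{i0}=T_{i0}$. For $i'\in\mathcal G_j$, its entries are

$$L_{ii'}=\frac{2}{3m}T_{ij}\quad\text{before group } j \text{ is rounded}, \tag{7}$$

$$L_{ii'}=T_{ij}\Big(\frac{Y_{ij}}{\tau Y_{i'j}}\Big)^q\quad\text{afterwards}. \tag{8}$$

**TABLE I. Sequential SDR Procedure for Problem (1)**

> (S1) Initialize $\mathbf L$ by (7).
>
> (S2) For $j=1,\ldots,G$, draw $\boldsymbol\Xi_j$ and replace the columns of group $j$ by (8). Repeat the draw until $\rho(\mathbf L)<1$.
>
> (S3) Compute $\boldsymbol z=(\mathbf I-\mathbf L)^{-1}\mathbf 1$ and define
> $$p_0^q=z_0,\qquad p_j^q=\sum_{i\in\mathcal G_j}(\tau Y_{ij})^{-q}z_i .$$
> Output $\mathbf F_j=\sqrt{p_j/p_0}\,\boldsymbol\Xi_j$ for $j=1,\ldots,G$.

*Proof of Theorem 2:* Apply the initial $\mathbf L$ to the vector with entry $1$ at index $0$ and $5/4$ elsewhere. The result is at most $5/6$ at index $0$ and at most $1$ elsewhere. Hence $\rho(\mathbf L)<1$ initially.

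At step $j$, let $\mathbf L'$ be $\mathbf L$ with the columns of group $j$ set to zero. Then $\rho(\mathbf L')<1$, so $\mathbf H=(\mathbf I-\mathbf L')^{-1}$ is entrywise nonnegative. For nonnegative vectors $\boldsymbol a$ and $\boldsymbol c$,

$$\rho(\mathbf L'+\boldsymbol c\boldsymbol a^T)<1\iff\boldsymbol a^T\mathbf H\boldsymbol c<1. \tag{9}$$

Indeed, $\det(\mathbf I-\mathbf L'-t\boldsymbol c\boldsymbol a^T)=\det(\mathbf I-\mathbf L')(1-t\boldsymbol a^T\mathbf H\boldsymbol c)$. Moreover, the spectral radius of $\mathbf L'+t\boldsymbol c\boldsymbol a^T$ is an eigenvalue and is continuous and nondecreasing in $t\in[0,1]$.

Both (7) and (8) add a nonnegative matrix of the form $\boldsymbol c\boldsymbol a^T$ to $\mathbf L'$. For (7), the scalar in (9) is below one by induction. By (6), each entry of (8) has mean at most half the corresponding entry of (7). So the new scalar has mean below $1/2$, and Markov's inequality shows that each draw is accepted with probability greater than $1/2$. Since (9) also provides the acceptance test, the claim on running time follows.

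At termination, $\boldsymbol z>\mathbf 0$ and $\mathbf L\boldsymbol z<\boldsymbol z$. By Jensen's inequality,

$$\Big(T_{i0}p_0+\sum_{j\ge1}T_{ij}Y_{ij}p_j\Big)^q\le T_{i0}p_0^q+\sum_{j\ge1}T_{ij}Y_{ij}^qp_j^q=(\mathbf L\boldsymbol z)_i<z_i . \tag{10}$$

For $i=0$, this gives $\sum_j\|\mathbf F_j\|_F^2\le P$. For $i\in\mathcal G_k$, the definition of $p_k$ gives $z_i\le(\tau Y_{ik}p_k)^q$. By (10), the new interference-plus-noise power is then at most $D_i\tau Y_{ik}p_k/p_0$. The new signal power equals $\mathrm{tr}(\mathbf R_i\mathbf W_k)Y_{ik}p_k/p_0$. The SINR is therefore at least $\mathrm{tr}(\mathbf R_i\mathbf W_k)/(\tau D_i)\ge v/\tau$. ■

## V. Discussions

For the problem of [1], Corollary 1 puts the best polynomial time guarantee at $10\log_{10}m+\mathcal O(1)$ dB over $\mathbb C$ and $20\log_{10}m+\mathcal O(1)$ dB over $\mathbb R$. Unless P $=$ NP, no polynomial time design method improves on the worst case of SDR by more than a bounded number of decibels, at any group size or rank.

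Extra power does not remove the obstacle, because the proof of Lemma 1 is unchanged if the budget in its converse part is multiplied by any constant. Thus the minimum power needed for given SINR targets cannot be matched within any constant factor, even by an algorithm allowed to miss the targets by the ratio $\tau$ of Theorem 1.

The limit (3) is specific to multigroup transmission. For $G=1$, the first bound in (A4) below, a union bound, and Markov's inequality for the power give a limiting SDR ratio of at most $e\kappa$. The value in (3) is at least $4\kappa-3$, which is larger for $\kappa\ge3$.

The exact leading constant for fixed $d$ is not determined here, and our hardness bounds are trivial for small groups. The hard instances have high SINR and a number of antennas proportional to $G$, so they say nothing about typical fading channels or arrays of fixed size. Theorem 2 concerns the sequential procedure of Table I and makes no claim about the independent randomization in [1].

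## Appendix I. Proof of Lemma 2

We use random covering with a change of measure, as in rate-distortion theory. Put

$$x=\frac2{1+\tau_1},\qquad y=\frac{2\tau_1}{1+\tau_1},$$

so that $x+y=2$, $y/x=\tau_1$ and $xy=1/\Phi(\tau_1)$. Choose $\zeta\in(0,1/3)$ and define $\eta$ so that

$$\Big(\frac{1-3\zeta}{(1+\zeta)(1+3\zeta)}\Big)^2\tau_1\ge\tau_0,\qquad \sqrt\eta=\frac{\zeta^5x}{36}. \tag{A1}$$

Neither number depends on $\Sigma$. Note that $(1+\zeta)^{-2}\le1-\zeta$.

Let $\boldsymbol\xi,\boldsymbol\omega\in\mathbb F^n$ be independent Gaussian vectors of covariance $\mathbf I/d$, with joint law $\mathbb P$. Independently, let $\chi:\Sigma\to\{0,1,2\}$ be a uniformly random function. Define

$$\boldsymbol h_a=\begin{cases}2\boldsymbol\xi_a,&\chi(\pi(a))=2,\\ \boldsymbol\xi_a,&\text{otherwise},\end{cases}\qquad
\boldsymbol g_b=\begin{cases}\mathbf 0,&\chi(\pi'(b))=1,\\ \boldsymbol\omega_b/(1+\zeta),&\text{otherwise}.\end{cases}$$

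Call $(\boldsymbol h,\boldsymbol g)$ *admissible* if it satisfies (i). This has positive probability, as the case $\chi\equiv1$ shows. For $\mathbf A,\mathbf B$ as in (ii), we bound from below the probability that the pair is admissible and

$$\|\mathbf A^H\boldsymbol h\|\le(1+2\zeta)\sqrt x,\qquad \|\mathbf B^H\boldsymbol g\|\ge\frac{1-2\zeta}{1+\zeta}\sqrt y . \tag{A2}$$

Let $\alpha$ and $\beta$ be the distributions of $\pi(a)$ and $\pi'(b)$ for $a\sim\nu_A$ and $b\sim\nu_B$. By hypothesis, $\sum_c\alpha(c)\beta(c)\le\eta$. Condition on the following value of $\chi$, which has probability $3^{-|\Sigma|}$:

$$\chi(c)=\begin{cases}1,&\alpha(c)>\sqrt\eta,\\ 2,&\alpha(c)\le\sqrt\eta<\beta(c),\\ 0,&\text{otherwise}.\end{cases}$$

Then $\beta(\{\chi=1\})\le\sqrt\eta$ and $\alpha(\{\chi=2\})\le\sqrt\eta$.

Let $\mathbb Q$ be the law under which $\boldsymbol\xi$ and $\boldsymbol\omega$ are independent Gaussian vectors with respective covariances

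$$\frac{\mathbf I-(1-x)\boldsymbol\Pi_A}{d}\preceq\frac{\mathbf I}{d},\qquad \frac{\mathbf I+(y-1)\boldsymbol\Pi_B}{d}\preceq\frac{2\mathbf I}{d}.$$

We make four estimates under $\mathbb Q$, all uniform in $\mathbf A$ and $\mathbf B$.

*1) Main terms.* The independent variables $\|\mathbf A^H\boldsymbol\xi\|^2$ and $\|\mathbf B^H\boldsymbol\omega\|^2$ have means $x$ and $y$. By Markov's inequality, $\|\mathbf A^H\boldsymbol\xi\|\le(1+\zeta)\sqrt x$ with probability at least $\zeta$. The second moment of a positive semidefinite Gaussian quadratic form is at most three times its squared mean. By the Paley–Zygmund inequality, $\|\mathbf B^H\boldsymbol\omega\|\ge(1-\zeta)\sqrt y$ with probability at least $\zeta^2/3$. Both events hold with probability at least $\zeta^3/3$.

*2) Modified blocks.* The covariance bounds and (5) give

$$\mathrm E\|\mathbf A^H(\boldsymbol h-\boldsymbol\xi)\|^2\le\frac1d\sum_{a:\,\chi(\pi(a))=2}\|\mathbf J_a^H\mathbf A\|_F^2\le2\sqrt\eta,$$

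$$\mathrm E\|\mathbf B^H((1+\zeta)\boldsymbol g-\boldsymbol\omega)\|^2\le\frac2d\sum_{b:\,\chi(\pi'(b))=1}\|\mathbf J_b^H\mathbf B\|_F^2\le4\sqrt\eta .$$

Both norms are at most $\zeta\sqrt x$, except with probability at most $6\sqrt\eta/(\zeta^2x)=\zeta^3/6$. Together with the events in 1), this implies (A2).

*3) Admissibility.* By (5),

$$\mathrm E\|\boldsymbol\xi_a\|^2\ge1-2\nu_A(a),\qquad \mathrm E\|\boldsymbol\omega_b\|^2\le\min\{2,\,1+2\nu_B(b)\}.$$

Let $\pi(a)=\pi'(b)=c$. There are three cases.

- If $\chi(c)=1$, then $\boldsymbol g_b=\mathbf 0\ne\boldsymbol h_a$ almost surely.
- If $\chi(c)=2$, then $\mathrm E\|\boldsymbol h_a\|^2-\mathrm E\|\boldsymbol g_b\|^2\ge4(1-2\sqrt\eta)-2\ge1$.
- If $\chi(c)=0$, this difference is at least $1-2\sqrt\eta-(1-\zeta)(1+2\sqrt\eta)\ge\zeta/2$.

Each squared block norm has variance $\mathcal O(1/d)$. Since $\Sigma$ is fixed, Chebyshev's inequality shows that the pair is admissible with probability $1-o(1)$.

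*4) Likelihood ratio.* We have

$$\ln\frac{d\mathbb Q}{d\mathbb P}=-s\ln(xy)-s\Big(\frac1x-1\Big)\|\boldsymbol\Pi_A\boldsymbol\xi\|^2+s\Big(1-\frac1y\Big)\|\boldsymbol\Pi_B\boldsymbol\omega\|^2 .$$

The two squared norms are independent gamma variables of shape $s$ and means $x$ and $y$. Because $x+y=2$, this expression has mean $s\ln\Phi(\tau_1)$ and variance at most $2s$. It is therefore at most $s\ln\Phi(\tau_1)+s^{2/3}$ with probability $1-o(1)$.

For large $d$, all these events hold together with $\mathbb Q$-probability at least $\zeta^3/12$. Under the original law of $(\chi,\boldsymbol\xi,\boldsymbol\omega)$, the pair is thus admissible and satisfies (A2) with probability at least

$$p=3^{-|\Sigma|}\,\frac{\zeta^3}{12}\,e^{-s^{2/3}}\,\Phi(\tau_1)^{-s}.$$

This lower bound persists after conditioning on admissibility, and the conditioned law does not depend on $\mathbf A$ or $\mathbf B$.

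We now use the $\varepsilon$-net theorem [20]. For a semialgebraic family of VC dimension $D$, an independent sample of size $\mathcal O((D/p)\log(2/p))$ meets, with positive probability, every member of measure at least $p$. The sets (A2) are intersections of two halfspaces in the $\mathcal O(n^2)$ real quadratic monomials of $(\boldsymbol h,\boldsymbol g)$, so $D=\mathcal O(n^2)$. We obtain $\Phi(\tau_1)^se^{o(s)}$ admissible pairs that include a solution of (A2) for every $\mathbf A,\mathbf B$ in (ii).

Admissibility is an open condition. We can therefore replace each vector by a rational one within distance $\zeta\sqrt x/(2\sqrt d)$ and retain (i). Since $\|\mathbf A\|_2,\|\mathbf B\|_2\le\sqrt d$, the bounds (A2) then hold with $3\zeta$ in place of $2\zeta$. Property (ii) follows from (A1). ■

## Appendix II. Proof of Lemma 3

We first work without conditioning, using the Laplace transform method familiar from [9]. Suppose that $\mathrm{tr}(\mathbf A\mathbf W)>0$ and $\mathrm{tr}(\mathbf B\mathbf W)>0$, since (6) is trivial when $Y_B=0$. Let $\bar{\mathbf A}=\mathbf W^{1/2}\mathbf A\mathbf W^{1/2}/\mathrm{tr}(\mathbf A\mathbf W)$, and define $\bar{\mathbf B}$ likewise.

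The eigenvalues $\lambda_l$ of $\bar{\mathbf A}$ sum to one. Moreover, $Y_A=\sum_l\lambda_l\psi_l$, where the $\psi_l$ are independent gamma variables of shape $s$ and mean one. For $t\ge0$,

$$\mathrm E\{e^{-tY_A}\}=\prod_l(1+t\lambda_l/s)^{-s}\le(1+t/s)^{-s}.$$

The density of $\mathbf V$ is proportional to $\exp(-s\|\mathbf V\|_F^2)$. Weighting it by $e^{-tY_A}$ and normalizing gives the law of $\mathbf C\mathbf V$, where $\mathbf C=(\mathbf I+t\bar{\mathbf A}/s)^{-1/2}$. Under this law, $Y_B$ is a nonnegative combination of gamma variables of the same kind, with total weight $\mathrm{tr}(\mathbf C\bar{\mathbf B}\mathbf C)\le1$. For $q\ge1$, Minkowski's inequality yields

$$\mathrm E\{Y_B^qe^{-tY_A}\}\le\mu_q(1+t/s)^{-s},\qquad \mu_q=\mathrm E\{\psi_1^q\}=\frac{\Gamma(s+q)}{\Gamma(s)s^q}. \tag{A3}$$

*Case (a).* Since $\mathbf 1\{Y_A\le w\}\le e^{s(1-Y_A/w)}$, taking $t=s/w$ gives

$$\Pr(Y_A\le w)\le(ew)^s,\qquad \mathrm E\{Y_B^q\,\mathbf 1\{Y_A\le w\}\}\le\mu_q(ew)^s. \tag{A4}$$

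With $w_0=e^{-1}(2m)^{-1/s}$, a union bound shows that the conditioning event has probability at least $1/2$. Write $Y_A^{-q}=\int_{Y_A}^\infty qw^{-q-1}dw$ and recall that $q=2s$. The conditional mean of $(Y_B/Y_{A_i})^q$ is at most

$$2\int_{w_0}^\infty qw^{-q-1}\mu_q(ew)^s\,dw=8m\,\mu_{2s}\,e^{2s}.$$

The number $2s$ is an integer, so the arithmetic-geometric mean inequality gives

$$\mu_{2s}=\prod_{l=0}^{2s-1}\Big(1+\frac ls\Big)\le\Big(2-\frac1{2s}\Big)^{2s}.$$

Dividing by $\tau^q=24m^2e^{2s}(2-\frac1{2s})^{2s}$ proves (6).

*Case (b).* The hypotheses give $q\ge1$ and $s-q\ge1$. Integrating (A3) against $t^{q-1}dt/\Gamma(q)$ over $t>0$, we obtain

$$\mathrm E\{(Y_B/Y_{A_i})^q\}\le\frac{\Gamma(s+q)\Gamma(s-q)}{\Gamma(s)^2}.$$

Put $x=2/(1+\tau)$ and $y=2\tau/(1+\tau)$, so that $s-q=sx$ and $s+q=sy$. Stirling's formula states that $\Gamma(z)=\sqrt{2\pi}\,z^{z-1/2}e^{-z+r(z)}$ with $0<r(z)<1/(12z)$. It bounds the last quotient by

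$$e^{1/6}(xy)^{s-1/2}(y/x)^q=e^{1/6}\,\Phi(\tau)^{1/2-s}\,\tau^q\le\frac{e^{1/6}\tau^q}{4m}<\frac{\tau^q}{3m}.$$

This proves (6). ■
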